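# A non-integer exponent in the low-temperature expansion of the SK-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the Parisi solution of the Sherrington–Kirkpatrick (SK) model approaches its zero temperature limit. In zero field and at infinite order of replica symmetry breaking (RSB), we prove that the free energy is $f(T)=f_0+f_3T^3+T^{p+o(1)}$ with $5<p<6$. It therefore has no Taylor series at $T=0$. The same exponent bounds the correction to Parisi–Toulouse scaling: integrated over any bounded range of $a$, $|q(a,T)-q(a,0)|$ is $O(T^{p-\epsilon})$ for every $\epsilon>0$. The proof rests on a maximum principle for the temperature derivative of the Parisi solution. It also shows that the specific heat is less than twice the entropy throughout the ordered phase.

## I. INTRODUCTION

The ordered phase of the SK-model [1] is described exactly by Parisi's solution [2,3]. At low temperature it is natural to write the order function as $q(a,T)$, where $a$ is the Parisi block size divided by $T$. The scaling hypothesis of Parisi and Toulouse (PaT) [4] says that, below the break point, this function does not depend on $T$. The hypothesis is numerically very accurate, although expansions around $T_C$ show that it is not exact [5].

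Two numerical approaches bear on the size of its error near $T=0$. Schmidt and Oppermann [6] solved the model at up to 200 orders of RSB. They report a regular Taylor series for the free energy. Assuming a Taylor series in $T$ and $1/a$ for $q(a,T)-q(a,0)$, they obtain corrections of orders $T$ and $T^2$. Pankov [7] instead linearized around a self-similar solution at large $a$. He found numerically that deviations from it decay like $(aT)^{5.41}$, and he related this large exponent to the quality of PaT scaling.

Rigorous work has concerned the support of the order function. Building on Auffinger and Chen [8], Lopatto [9] proved that it is an interval for every $T<1$. H.-B. Chen [10] did the same at $T=0$ and showed that $T^2<1-q_{EA}<2T^2$.

Here we ask at which order in $T$ the hierarchy starts to move, and whether the low-temperature expansion is a power series at all. We show that the order function at fixed $a$ is frozen through order $T^5$. We also show that the term of the free energy which follows $T^3$ is present, is positive, and has a non-integer exponent. The idea of extracting an exponent from the linearized scaling solution is Pankov's. Our main inputs are Lopatto's support theorem and shape inequalities. The external field is zero throughout.

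The paper is organized as follows. Section II fixes the notation and gives bounds that are uniform in $T$. Section III develops the response technique. Section IV presents the results and compares them with [6,7]. Section V treats the scaling limit, and Section VI locates the exponent.

## II. THE ORDER FUNCTION NEAR $T=0$

Let $0<T<T_C=1$ and $\beta=1/T$. The free energy per spin is given by [3]

$$-f(T)=\min_a\Big\{\Phi(0,0)-\tfrac12\int_0^1t\,a(t)\,dt\Big\},\tag{1}$$

$$\dot\Phi+\tfrac12(\Phi''+a\Phi'^2)=0,\qquad \Phi(1,h)=T\log2\cosh\beta h .$$

The minimum runs over increasing $a:[0,1]\to[0,\beta]$. Dots and primes denote derivatives in the overlap $t$ and the local field $h$. The minimizer $a=a_T$ is unique [8], and $q(a,T)$ is its inverse function.

Let $dX_t=a\Phi'(t,X_t)dt+dW_t$ with $X_0=0$, and let $\rho(t,h)$ be the density of $X_t$. We write $E\varphi$ for $E\varphi(t,X_t)$ and put

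$$s=1-t,\quad s_u=1-u,\quad \tau=-\log s,\quad y=h/\sqrt s,$$

$$m=\Phi',\quad \sigma=\Phi''>0,\quad z=-\sigma'/\sigma,\quad j=z'-2a\sigma,\quad n=am-\rho'/\rho .$$

Inequalities and monotonicity in $h$ refer to $h\ge0$, and monotonicity is meant weakly. We often use $m\in[0,1)$ as the coordinate, with $\partial_h=\sigma\partial_m$. Along $X$ one has $dm=\sigma\,dW$ and $d\sigma=-a\sigma^2dt+\sigma'dW$. Positive constants $C,\delta$ may change from line to line. They are independent of $t$ and of $T\le1/4$.

We use the following results of Lopatto [9, Theorems 1.1, 1.2, Lemma 2.6, Propositions 3.1, 4.1].

**(L1)** There is $Q=q_{EA}\in(0,1)$ such that $a$ is smooth and strictly increasing on $[0,Q)$, with $a(0)=0$ and $a(Q-)<(2-\sqrt2)\beta$, and $a=\beta$ on $[Q,1]$. For $t\le Q$,

$$\Gamma(t):=Em^2=t,\qquad E\sigma^2=1 .$$

**(L2)** The functions $z$ and $j$ are bounded at fixed $T$, and

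$$j\ge0,\qquad z\ge2am,\qquad j'\le\tfrac12zj,\qquad n'\ge0,\qquad n''\le0 .$$

At fixed $T$, all $h$-derivatives of $\Phi$ are bounded and depend continuously on $a\in L^1$ [8].

We need two further shape properties:

$$G_0=\frac{\sigma}{1-m^2}\ \text{ is increasing},\qquad \frac{\sigma^2}{1-m^2}\ \text{ is decreasing}.\tag{2}$$

Since $-\partial_m^2\sigma=2a+j/\sigma\ge 2a$, we have $G_0\ge a$. Moreover $G_0=\beta$ at $t=Q$, and

$$\dot G_0+\tfrac12G_0''+(a-2G_0)mG_0'=(1-m^2)G_0^2(G_0-a).$$

Differentiating in $h$ and applying the maximum principle gives $G_0'\ge0$. For the second property, (L2) shows that $\frac12\partial_m^2\sigma^2=z^2-j-2a\sigma$ is increasing. Thus $\sigma^2$ is a convex function of $m^2$ which vanishes at $m=1$.

These properties fix all scales. Put $\sigma_0=\sigma(t,0)$. By (2), $\sigma_0(1-m^2)\le\sigma\le\sigma_0\sqrt{1-m^2}$, so

$$\sigma_0^2\,E(1-m^2)^2\le1\le\sigma_0^2s .$$

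The density of $m$ is $\rho/\sigma$. Its product with $(1-m^2)^{3/2}$ is decreasing, by (2) and $\partial_m\log\rho\le m/(1-m^2)$. Chebyshev's covariance inequality therefore gives $E(1-m^2)^2\ge s/2$. This is the argument of [10], applied at every $t\le Q$. It follows that

$$1\le s\sigma_0^2\le2,\quad a\le\sqrt{2/s},\quad \tanh y\le m\le\sqrt2\,y,\quad z\ge\frac m{\sqrt s},\quad \sigma z\le\frac4s .\tag{3}$$

In particular $T^2\le s_Q\le2T^2$. Interior parabolic estimates now give $|\partial_h^km|\le C_ks^{-k/2}$.

For the density we use the Girsanov formula

$$\rho\,e^{-a\Phi}=\frac{e^{-h^2/2t}}{\sqrt{2\pi t}}\;E\exp\Big(-\int_0^t\Phi(r,W^\circ_r+rh/t)\,da(r)\Big),$$

where $W^\circ$ is a Brownian bridge on $[0,t]$. Two derivatives of its logarithm give the first of the bounds

$$n'\le\frac1t+\frac2s,\qquad \rho(t,0)\le C\sqrt{s/t},\qquad \rho\le C\sqrt s\,(1+y^2)\quad(t\ge\tfrac12).\tag{4}$$

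The second follows from the first and $E(1-m^2)=s$.

For the third, let $\sqrt s\le R\le\frac12$ and choose $r$ with $s_r=2R^2$. Then $\rho(r,h)\le CRe^{|h|/R}$. Since the drift points outward, $\Pr(|X_t|\le R\mid X_r=h)\le Ce^{-2|h|/R}$. Hence $\Pr(|X_t|\le R)\le CR^2$, which is trivial for $R>\frac12$. Together with $\rho'/\rho\le\sqrt{2/s}$ this gives the claim.

Finally, let $\eta(m)$ be the entropy of a spin with mean $m$, and let $\Sigma=E\eta(m)$ at $t=Q$. By (3) and (4), $\Sigma\le CT^2$. The internal energy $U$ and the entropy $S$ obey the standard identities [11,12]

$$\int_0^1a\,dt=1,\qquad U=-\int_0^1ta\,dt,\qquad S=\Sigma-\tfrac14\beta^2s_Q^2 .\tag{5}$$

The first follows by integrating $\frac d{dt}E\sigma=-a$ from $\sigma(0,0)=1$. The last follows by varying $T$ in (1), with $a$ fixed below $Q$ and equal to $\beta$ above it.

## III. RESPONSE TECHNIQUE FOR THE PARISI SOLUTION

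### A. The linear equation

For a function $\varphi$ given at time $u$, let $[\varphi]_u(t,h)=E[\varphi(X_u)\mid X_t=h]$ for $t\le u$. We call such functions harmonic. Define

$$M_u=[m^2]_u,\quad e_u=\frac{1-M_u}{s_u},\quad k_u=[\sigma^2]_u-e_u,\quad e_*=[\eta(m)]_Q,\quad k_*=\Sigma e_Q-e_* .$$

Then $\partial_ue_u=-k_u/s_u$. By (L1), $Ee_u=1$ and $Ek_u=Ek_*=0$.

For harmonic $w$ put

$$\mathcal K_t(w)=E[mw'](t)+\tfrac12\int_0^ta(r)\,E[M_t'w'](r)\,dr,\qquad B_t(w)=-\frac d{dt}\frac{\mathcal K_t(w)}s .$$

Itô's formula gives $\frac d{dt}E[mw']=E[\sigma w'']-aE[m\sigma w']$. The last term cancels the boundary term of the integral, so

$$-sB_t(w)=E[\sigma w'']+\frac1sE[mw']+\tfrac12\int_0^ta\,E[k_t'w']\,dr .\tag{6}$$

Now perturb $a$ and $T$, keeping $a=\beta$ on the plateau. Up to a term independent of $h$,

$$\delta\Phi=\delta T\,e_*+\tfrac12\int_t^Q\delta a(u)M_u\,du .$$

By Girsanov's theorem,

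$$\delta\Gamma(t)=2E[m\,\delta\Phi']+\int_0^tE[(m\,\delta a+a\,\delta\Phi')M_t']\,dr=\int_0^QK(t,u)\,\delta a(u)\,du+2\,\delta T\,\mathcal K_t(e_*),\tag{7}$$

where $K$ is symmetric and $K(t,u)=\mathcal K_t(M_u)$ for $t\le u$.

The useful normalization is $N(t,u)=K(t,u)/(s\,s_u)$. We have $N(t,0)=0$, and $\partial_tN=B_t(e_u)$ for $t<u$. As $u$ increases through $t$, the function $\partial_tK$ jumps by $E[\sigma(m^2)''-m(\sigma^2)']=2E\sigma^3$. Hence $\partial_t\partial_uN$ is the kernel of the operator

$$\mathcal Mc(t)=d(t)c(t)-\int_0^QJ(t,u)c(u)\,du,\tag{8}$$

$$d(t)=\frac{2E\sigma^3}{s^2},\qquad J(t,u)=J(u,t)=\frac{B_t(k_u)}{s_u}\quad(t\le u).$$

**Lemma 1.** *Fix $T$. Let $\tilde a$ be increasing, nonnegative and equal to $1/\tilde T$ on $[\tilde Q,1]$, and let $\tilde\Gamma$ be the corresponding function $Em^2$. Let $Q^-\le Q^+$ be the numbers $Q,\tilde Q$ in order, and put*

$$\Delta(t)=(\tilde T-T)\Sigma-\tfrac12\int_t^{Q^+}s_u(\tilde a-a)\,du,\qquad t\le Q^+ .$$

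*If $\tilde T\to T$, $\tilde Q\to Q$ and $\tilde a\to a$ in $L^1$, then uniformly for $t\le Q^-$,*

$$-\frac12\frac d{dt}\frac{\tilde\Gamma-\Gamma}s=\mathcal M\Delta-(\tilde T-T)B_t(k_*)+o\big(\|\Delta\|_\infty+|\tilde T-T|\big).\tag{9}$$

*Proof.* Interpolate $a$ and $\beta$ linearly. Formulas (6)–(8), with terminal time $Q^+$, do not use optimality and hold along the whole segment. Divide (7) by $s$, differentiate in $t$, and integrate by parts in $u$, using $\dot\Delta=\frac12s(\tilde a-a)$. This gives

$$d\,\Delta-\int_0^{Q^+}J\Delta-B_t(e_{Q^+})\Delta(Q^+)+\delta T\,B_t(e_*)$$

for the derivative of the left side of (9) along the segment. By (6), all coefficients converge uniformly to their unperturbed values. Integration along the segment gives (9). ∎

To first order, $\Delta(t)$ is the mean change of the function $\exp\mathcal C=\Phi-|h|-\frac12\int_t^1a$ introduced in [6]. In this variable the response has a sign.

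### B. The maximum principle

**Lemma 2.** *For $t\le u\le Q$,*

$$B_t(w)\ge\frac{E[mzw]}{2s^2}\ \ (w=e_u,e_*),\qquad B_t(w)\ge\frac{a\,E[(1-m^2)w]}{2s^2}\ge0\ \ (w=k_u,k_*).\tag{10}$$

*Proof. Step 1: $e_u/\sqrt\sigma$ and $e_*/\sqrt\sigma$ are decreasing.* At the terminal time this follows from (2) for $e_u$. For $e_*$ it follows from

$$\eta(m)=\sum_{k\ge1}\frac{1-m^{2k}}{2k(2k-1)}\le\sum_{k\ge1}\frac{2(1-m^{2k})}{4k^2-1}=\frac{1-m^2}m\,\operatorname{artanh}m .$$

Backward in time, each ratio solves a Feynman–Kac equation with killing rate $\frac12a\sigma+\frac18z^2$. This rate has derivative $zj/4\ge0$, so monotonicity is preserved.

*Step 2: $k_u/e_u$ and $k_*/e_Q$ are decreasing.* At the terminal time this follows from (2) and from the series for $\eta$. If $G$ is one of these ratios, then $G'$ solves a homogeneous linear parabolic equation and vanishes at $h=0$. So $G'\le0$ persists. Before the terminal time, the strong maximum principle and Hopf's lemma give

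$$G'<0\ \text{ for }h>0,\qquad G''(t,0)<0 .\tag{11}$$

*Step 3: the memory term in (6).* Each of the four functions $w$ has a decreasing positive part $w_+$, and changes sign at most once, from $+$ to $-$. We claim that $E[k_tw](r)\ge0$ for $r\le t$.

Suppose that $k_t$ changes sign first, at $h=R$. Then $E[k_tw_+]\ge w_+(R)Ek_t=0$, and $k_tw\ge0$ wherever $w<0$. If $w$ changes sign first, then $Ew=0$ and we exchange the roles. Since $E[k_t'w']=\frac d{dr}E[k_tw]$ and $a$ increases, integration by parts gives

$$\int_0^ta\,E[k_t'w']\,dr\le a(t)\,E[k_tw](t).$$

Put $\zeta=-(\log\sigma\rho)'=z-am+n\ge z/2$ and $Z=\zeta^2-\zeta'+\frac12a\sigma$. Then (6) yields

$$sB_t(w)\ge-E[\sigma Zw]-\frac1sE[mw']+\frac a{2s}E[(1-m^2)w].\tag{12}$$

*Step 4: $E[\sigma Zw]\le0$.* We have

$$Z=(n^2-n')+2n(z-am)+\big[(z-am)^2-j\big]-\tfrac12a\sigma .$$

Each term is increasing by (L2). For the bracket, use $2(z-am)(z-am)'\ge zj\ge j'$. Two integrations by parts give

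$$E[\sigma^{3/2}Z]=\tfrac12E[\sigma^{3/2}(a\sigma-z\zeta)],\qquad E[\sigma^{3/2}z(\zeta+z/2)]=E[\sigma^{3/2}z']\ge2aE\sigma^{5/2}.$$

Since $\zeta+z/2\le2\zeta$, it follows that $E[\sigma^{3/2}Z]\le0$. By Step 1 and the monotonicity of $Z$, also $E[\sigma Ze]\le0$ for $e=e_u,e_*$.

The function $\sigma Z$ is increasing where it is negative. Hence $\sigma Z-E[\sigma Ze_u]$ changes sign once, from $-$ to $+$. Step 2 then gives $E[\sigma Zk_u]\le0$, and likewise for $k_*$.

*Step 5.* For $w=e_u,e_*$, Step 1 gives $-w'\ge zw/2$, and (12) proves (10). For $w=k_u,k_*$ we write

$$-E[mw']=E[(\sigma+am^2-mn)w].$$

Both $\sigma+am^2-mn$ and $1-m^2$ are decreasing, while $w$ is centered with one sign change. So the last two terms of (12) are nonnegative. The cases $t=0,Q$ follow by continuity. ∎

Thus $J\ge0$. Moreover $\mathcal M1=B_t(e_Q)>0$. For $t>0$ this is (10), and at $t=0$ Step 1 and (3) give $B_0(e_Q)=-e_Q''(0,0)\ge\frac12$. Therefore $\mathcal M$ is invertible on bounded functions, and its inverse preserves positivity.

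The bound is uniform at low temperature:

$$\delta s^{-5/2}\le B_t(e_Q)\le d(t)\le Cs^{-5/2}.\tag{13}$$

Only the first inequality needs proof. For harmonic $w$, the function $\psi_w=\partial_mw$ solves

$$\dot\psi+\tfrac12\psi''+(am-z)\psi'=0 .\tag{14}$$

This equation preserves monotonicity, so $e_Q$ is concave in $m$ and $1-m\le e_Q/e_Q(t,0)\le1$.

Fix $t_1>0$. For $t\ge t_1$, (3) and (4) show that the probability density $e_Q\rho$ varies by a bounded factor on $|y|\le\frac12$. Hence $E[m^2e_Q]\ge\delta$, and (10) and (3) give (13). The same comparison bounds $e_Q$ at $t=\frac12$, so $B_t(e_Q)$ is continuous at $t=0$ uniformly in $T$. For $t_1$ small this covers $t\le t_1$.

## IV. RESULTS

Apply Lemma 1 to the minimizer at a nearby temperature $\tilde T$. Uniqueness gives $\tilde a\to a$, and the jump in (L1) gives $\tilde Q\to Q$. The left side of (9) vanishes.

On $[Q^-,Q^+]$ one of the two functions is on its plateau, so $\Delta$ is monotone there up to $O(\tilde T-T)$. Evaluating (9) at the maximum of $|\Delta|$ on $[0,Q^-]$ therefore gives $\|\Delta\|_\infty=O(\tilde T-T)$. Consequently $\Delta/(\tilde T-T)$ converges on $[0,Q)$ to the solution $c$ of

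$$\mathcal Mc=B_t(k_*).\tag{15}$$

Since $\mathcal M(\Sigma-c)=B_t(e_*)\ge0$, we obtain

$$0\le c\le\Sigma,\qquad \partial_T\int_0^ts_u\,a_T(u)\,du=2\,[c(t)-c(0)].\tag{16}$$

By (5), $\Delta(0)=(\tilde T-T)S-\frac12(\tilde U-U)+o(\tilde T-T)$. So $U$ and $S$ are differentiable, and

$$c(0)=S-\frac T2\frac{dS}{dT}=-\frac{T^3}2\frac d{dT}\frac S{T^2}.\tag{17}$$

By (11), $B_0(k_*)=-k_*''(0,0)>0$, so $c(0)>0$. Together with $0\le S\le\Sigma\le CT^2$, this proves the first result.

**Theorem 1.** *In zero field, $T\,dS/dT<2S$ for every $0<T<1$. As $T\downarrow0$, the ratio $S/T^2$ increases strictly to a finite limit $S_2>0$.*

Differentiating $E\sigma^2=1$ gives $a=E\sigma'^2/(2E\sigma^3)$, with $E\sigma^3\ge1$. Further time derivatives involve only $a$ and moments of $h$-derivatives of $\Phi$ [8; 9, Lemma 2.5]. So all derivatives of $a_T$ are bounded on each $[0,t_0]$, $t_0<1$, uniformly for small $T$. By (16), $a_T$ converges to a limit $a_0$, whose inverse is $q(a,0)$, and

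$$\Big|\int_0^ts_u(a_T-a_0)\,du\Big|\le CT^3\qquad(s>2T^2).\tag{18}$$

The main result gives the true order of the corrections to the free energy. It is proved in Sections V and VI.

**Theorem 2.** *In zero field there are constants $p\in(5,6)$ and $\gamma\in(\frac{25}{64},\frac12)$ with the following properties.*

*(i) As $T\to0$,*

$$f(T)=f_0-\tfrac13S_2T^3+T^{p+o(1)},\qquad S(T)=S_2T^2-T^{p-1+o(1)} .$$

*In particular, no polynomial approximates $f$ to within $O(T^6)$.*

*(ii) For fixed $t_0<1$, $a_{\max}<\infty$ and $\epsilon>0$,*

$$\max_{t\le t_0}|a_T(t)-a_0(t)|+\int_0^{a_{\max}}|q(a,T)-q(a,0)|\,da=O(T^{p-\epsilon}).$$

*(iii) For every $\epsilon>0$, $\;q(a,0)=1-\gamma a^{-2}+O(a^{1-p+\epsilon})$ as $a\to\infty$.*

The numerical values $\gamma=0.4108$ [6,7] and $5.41$ [7] lie in these intervals. Part (i) agrees with the coefficients $f_2=0$ and $f_3<0$ reported in [6]. It adds that the $T^4$ and $T^5$ terms vanish and that the series then breaks down. Part (iii) excludes terms $a^{-3}$ and $a^{-4}$ in $q(a,0)$.

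Part (ii) changes the picture of the PaT correction proposed in [6]. In an expansion $q(a,T)-q(a,0)=\sum_iT^i\tilde q_i(a)$, all of $\tilde q_1,\dots,\tilde q_5$ must vanish. The correction $-0.22\,T^2$ found there was computed from data at the break point, where $a$ is of order $1/T$. It does not extend to fixed $a$.

## V. THE SCALING LIMIT

### A. The fixed point

A dilation gives a second solution of the linear equation. Take $\ell=1-\epsilon$, $\tilde a(t)=\sqrt\ell\,a(1-\ell s)$ and $\tilde T=T/\sqrt\ell$. The new diffusion is a rescaling of the old one started at $(\epsilon,0)$. Hence $(1-\tilde\Gamma)/s=\ell\,e_{1-\ell s}(\epsilon,0)$, and the left side of (9) is

$$-\frac\ell{2s}\,k_{1-\ell s}(\epsilon,0)=\frac{\epsilon\,k_t''(0,0)}{4s}+o(\epsilon)=-\frac\epsilon4J(0,t)+o(\epsilon).$$

The quotients $-\Delta/\epsilon$ converge boundedly on $[0,Q)$. Their limit $v$ satisfies

$$\dot v=-\tfrac12s^{3/2}\frac d{dt}(\sqrt s\,a),\qquad v=v^+-\frac T2c,\qquad \mathcal Mv^+=\tfrac14J(0,\cdot).\tag{19}$$

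Thus $v^+\ge0$. By the symmetry of $J$,

$$\int v^+B_t(e_Q)\,dt=\tfrac14\int J(0,t)\,dt\le\tfrac14d(0)=\tfrac12 .$$

Let $v_0$ be a subsequential limit of $v$ as $T\to0$. It obeys the first relation in (19) with $a_0$, and (13) gives $\int v_0\,s^{-3/2}d\tau<\infty$. So the translates of $\partial_\tau(\sqrt s\,a_0)$ tend to zero as distributions when $\tau\to\infty$.

We call $s\to0$, $T^2/s\to0$ the *scaling regime*. Along any sequence $(s_n,T_n)$ in it, rescale $s$ by $s_n$ and $h$ by $\sqrt{s_n}$. By (18) and Helly's theorem, a subsequence of the rescaled $a_T$ converges to $b/(2\sqrt s)$ for some constant $b\ge0$. By (3) the convergence holds in $L^1$ down to $s=0$.

The Parisi equation is Lipschitz in $a\in L^1$ and in the terminal data. So the rescaled solutions converge, locally with all $h$-derivatives, to the self-similar solution with terminal value $|h|$. We write it as $\Phi=\sqrt s\,\hat\Phi(y)$, with $\sigma=\hat\sigma/\sqrt s$ and $z=\hat z/\sqrt s$. Putting $\xi=b\hat\sigma$, and using primes for $y$-derivatives of these profiles,

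$$\hat\Phi=ym+\hat\sigma+\tfrac b2m^2,\qquad \hat z=y+bm,\qquad \hat z'=1+\xi,\qquad \xi'=-\hat z\xi .\tag{20}$$

This is the equation $F[g_\infty]=0$ of [6], with $\gamma=b^2/4$.

In $L^2(dm)$ consider the self-adjoint operators

$$A_0=-\tfrac12\partial_m\hat\sigma^2\partial_m=-\tfrac12\partial_y^2+\tfrac12\hat z\partial_y\ \ \text{(odd functions)},\qquad A=A_0+\tfrac12(1+\xi)\ \ \text{(even functions)}.$$

Since $\hat z\sim y$, they have discrete spectrum and eigenfunctions of polynomial growth. Their spectra coincide because $\partial_yA_0=A\partial_y$.

The distribution function $F(t,m)$ of $|m(t,X_t)|$ obeys $\partial_tF=\frac12\partial_m(\sigma^2\partial_mF)$ and $\int_0^12mF\,dm=s$. By (3) and (4), $F\le Cs(1+\operatorname{artanh}m)^3$. Its rescalings therefore converge in $L^2(dm)$ along a subsequence. The limit is a nonzero solution of $\partial_\tau F=-A_0F$ with norm at most $Ce^{-\tau}$ for all real $\tau$.

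Only the eigenvalue $1$ can occur in such a solution. Since $F\ge0$, it is the lowest eigenvalue. Thus $\rho\to\sqrt s\,\hat\rho(y)$ with $A\hat\rho=\hat\rho$, and by (4) the convergence is locally $C^1$.

This condition determines $b$. Indeed $-\partial_m^2\hat\sigma=b+1/\hat\sigma$ with $\hat\sigma(\pm1)=0$, so the maximum principle shows that $\hat\sigma(m)$ increases strictly with $b$. The same then holds for the lowest eigenvalue of $A_0$, which is $\frac12$ at $b=0$. Hence $b>0$, and the convergence holds throughout the scaling regime without subsequences.

We denote the second eigenvalue of $A$ by $\Lambda$, and the probability measure proportional to $\hat\rho\,dm$ by $\nu$. For even $\varphi$ of polynomial growth,

$$\nu\big((A-1)\varphi\big)=0 .\tag{21}$$

Taking $\varphi=1$ gives $\nu(\xi)=1$.

### B. The limiting kernel

Let $\|w\|_t^2=\int_0^1\psi_w^2\,dm$. We first show that, for $w=k_u,k_*$ and every $\mu\in(1,\Lambda)$,

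$$\|w\|_r\le C(s/s_r)^\mu\,\|w\|_t\qquad(r\le t).\tag{22}$$

We have $\frac d{dt}\|w\|^2=\int_0^1\sigma^2(\partial_m\psi_w)^2dm\ge0$, and $Ew=0$ means $\int_0^1\psi_wF\,dm=0$. So it suffices to prove that, in the scaling regime, the form $\frac s2\int\sigma^2(\partial_m\psi)^2dm$ has lower limit at least $\Lambda$ on odd unit vectors $\psi\perp F$.

Take a sequence on which the form is bounded. Since $\hat\sigma/(1-m^2)\to\infty$ as $m\to1$, (2) gives for each $L$ an $m_0<1$ such that eventually $\sqrt s\,\sigma\ge L(1-m)$ on $[m_0,1)$. Hardy's inequality then gives $\int_{m_0}^1(\psi-\psi(m_0))^2dm\le C/L^2$. So the sequence is precompact in $L^2$. Its limits are orthogonal to the ground state of $A_0$, and lower semicontinuity proves (22).

Formula (6) can be written as

$$-sB_t(w)=2\int_0^1\rho\Big(\sigma\zeta+\frac ms\Big)\psi_w\,dm+\int_0^ta\int_0^1\rho\sigma\,\psi_{k_t}\psi_w\,dm\,dr .\tag{23}$$

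By (3) and (4), $\rho\sigma\le C/\sqrt t$, and $\sigma\zeta\le C(1+y)/s$ for $t\ge\frac12$. Also $|\psi_{k_u}|\le C/s_u$ and $\|k_*\|_Q\le C$. With (22) this gives $|B_t(w)|\le Cs^{-3/2}\|w\|_t$ for $t\ge\frac12$. For $t\le\frac12$, parabolic smoothing gives $|B_t(w)|\le C\|w\|_{3/4}$ when the terminal time exceeds $\frac34$, and $J$ is bounded otherwise.

Write $\mathcal M=d\,(1-P)$, where $P$ has the kernel $P(\tau,\tau_u)=s_uJ(t,u)/d(t)$ in logarithmic time. By (13), $P1\le1-\delta$. The estimates above give

$$P(\tau,\tau_u)\le C\begin{cases}e^{-(\mu-1)(\tau_u-\tau)},&u\ge t,\\ e^{-(\mu+1/2)(\tau-\tau_u)},&u\le t,\end{cases}\qquad \frac{B_t(k_*)}{d(t)}\le CT^{2\mu}s^{1-\mu}.\tag{24}$$

By dominated convergence in (23), $P(\tau,\tau+x)\to P_\infty(x)$ in the scaling regime. Here $P_\infty$ is the kernel of the self-similar system, in which time integrals start at $-\infty$. Its transform

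$$\hat P(\lambda)=\int P_\infty(x)\,e^{(\lambda-1)x}dx$$

is convex and analytic on $(\frac12-\Lambda,\Lambda)$.

To compute $\hat P$, note that any two solutions of (14) satisfy

$$\frac d{dt}E[\sigma\psi_1\psi_2]=E[\sigma\psi_1'\psi_2']-aE[\sigma^2\psi_1\psi_2].$$

Hence $K(t,u)=\frac12\int^{t\wedge u}E[\sigma\psi_{M_t}'\psi_{M_u}']\,dr$. In the self-similar system, $\partial_y\psi_{M_u}(r)=2(s_u/s_r)^A\hat\sigma$ and $\int_{-1}^1\hat\rho\,dm=b$. Therefore

$$K(t,u)=\frac2b\int_{s\vee s_u}^\infty\nu\big[(s/x)^A\xi\cdot(s_u/x)^A\xi\big]\frac{dx}{\sqrt x},\qquad d=\frac2b\,\nu(\xi^2)\,s^{-5/2}.$$

Put $\Theta_\lambda=(A-\lambda)^{-1}\xi$. For $0<\lambda<1$ the boundary terms vanish in an integration by parts, and

$$\mathcal Ms^{1-\lambda}=(1-\lambda)\,\partial_t\Big[\frac1s\int K(t,u)s_u^{-1-\lambda}du\Big]=\frac2b(1-\lambda)(\lambda+\tfrac12)\,\nu(\Theta_\lambda\Theta_{1/2-\lambda})\,s^{-3/2-\lambda}.$$

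Let $R_\lambda=(A-\lambda)^{-1}(\xi-1)$. Since $\xi-1\perp\hat\rho$, it is analytic for $\lambda<\Lambda$, and $\nu(R_\lambda)=0$. From $A1=\frac12(1+\xi)$ we get $(1-\lambda)\Theta_\lambda=1+(\frac12-\lambda)R_\lambda$. Thus

$$\nu(\xi^2)\,\big[1-\hat P(\lambda)\big]=1-\lambda(\lambda-\tfrac12)\,\nu(R_\lambda R_{1/2-\lambda}).\tag{25}$$

The function $R_{1/2-\lambda}$ is bounded for $\lambda>0$, so (25) continues analytically to $0<\lambda<\Lambda$. It also shows that $\hat P(\lambda)=\hat P(\frac12-\lambda)$ and $\hat P(\frac12)<1$.

The right side of (25) has a pole at $\Lambda$. Its residue is proportional to $\int\phi\,dm\cdot\nu(\phi R_{1/2-\Lambda})$, where $\phi$ is the second eigenfunction. This eigenfunction changes sign once and has $\nu(\phi)=0$. So both factors are nonzero if $\hat\rho$ and $R_{1/2-\Lambda}$ are strictly monotone.

For $\hat\rho$ this follows from $(\hat\sigma\hat\rho')'=(\xi-1)\hat\sigma\hat\rho$, whose right side has integral zero and one sign change. The function $R_{1/2-\Lambda}$ is affine in $(A+\Lambda-\frac12)^{-1}1$, which is strictly increasing by the Feynman–Kac formula because $\xi$ decreases.

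Hence $\hat P\to\infty$ at $\Lambda$, and by convexity $\hat P=1$ has exactly one root $\lambda_*\in(\frac12,\Lambda)$. We define

$$p=2\lambda_*+1 .\tag{26}$$

Section VI shows, using only the above, that $2<\lambda_*<\frac52$ and $\frac54<b<\sqrt2$.

### C. Proof of Theorem 2

Since $P\ge0$ and $P1\le1-\delta$, a supersolution on a set dominates a solution there as soon as it does so outside the set. Let $\varphi=s^{1-\lambda}$ and $I=\{M\le\tau\le\tau_Q-M\}$. By (24), $P\varphi\le C\varphi$ everywhere. For large $M$, the ratio $P\varphi/\varphi$ is as close to $\hat P(\lambda)$ on $I$ as we wish.

*Upper bound.* Let $2<\lambda<\lambda_*$, and choose $M$ so that $(1-P)\varphi\ge\delta\varphi$ on $I$. For a large constant $C_1$, we then have $(1-P)(\varphi+C_1)\ge\delta\varphi$ for all $\tau\le\tau_Q-M$. For larger $\tau$, (16) gives $c\le CT^{2\lambda}\varphi$. Comparison with (15) and (24) yields

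$$c(t)\le CT^{2\lambda}s^{1-\lambda}.\tag{27}$$

*Lower bound.* Let $\lambda_*<\lambda<\Lambda$, and let $P_L$ be $P$ restricted to jumps of length at most $L$. Choose $L$ and then $M\gg L$ so that $P_L\varphi\ge\varphi$ on $I$. For small $T$,

$$\frac{B_t(k_*)}{d(t)}\ge\delta T^2\ \ \text{ for }0\le\tau-(\tau_Q-M)\le L,\qquad P(0,\tau)\ge\delta\ \ \text{ for }1\le\tau-M\le2 .\tag{28}$$

Both bounds follow by compactness. For the first, rescale $s$ by $T^2$ and take a subsequential limit, using (3) and (4). In the limit $a>0$ on this range, $\rho>0$, and (11) holds for $k_*/e_Q$. So the right side of (10) is positive.

For the second, let $T\to0$ without rescaling and apply (11) to $J(0,u)=-k_u''(0,0)/s_u$. The terminal ratio $\sigma^2/(1-m^2)$ remains nonconstant, because no smooth increasing odd $m$ on the line solves $m'=\sigma_0\sqrt{1-m^2}$.

For small $\delta_1$, consider $\delta_1T^{2\lambda}[\varphi(\tau)-\varphi(M)]$. It is a subsolution for $P_L$ on $I$, while $c\ge P_Lc$. It is nonpositive to the left of $I$, and by (28) it lies below $c$ within distance $L$ to the right of $I$. So it lies below $c$ on $I$. The second bound in (28) now gives $c(0)\ge\delta T^{2\lambda}$.

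Together with (27), this shows $c(0)=T^{p-1+o(1)}$. Integrating (17), and then $df/dT=-S$, proves (i).

By (16) and (27), $\int_0^ts_u(a_T-a_0)\,du=O(T^{p-\epsilon})$ uniformly for $t\le t_0$. Interpolation with the uniform bounds on high derivatives of $a_T$ gives the same estimate for $a_T-a_0$, with an arbitrarily small loss in the exponent. The area between two increasing graphs is unchanged by inversion, so (ii) follows on taking $a_0(t_0)>a_{\max}$.

For (iii), take $2<\lambda<\lambda_*$ and repeat the upper bound with the two ends exchanged. By (24), $J(0,t)/d(t)\le Cs^{\lambda+1/2}$, so $v^+\le C$. Also $\hat P(\frac12-\lambda)<1$. Comparison gives $v^+\le C(s^{\lambda+1/2}+T^{2\lambda+1})$, hence $0\le v_0\le Cs^{\lambda+1/2}$. Integrating (19) by parts gives $\sqrt s\,a_0=b/2+O(s^{\lambda-1})$. Inverting this relation proves (iii). ∎

## VI. BOUNDS ON THE EXPONENT

In this section we drop the hats. Put $g=\frac b2(\Phi-y-\frac b2)$. By (20), $g''=\xi/2$ and $g(\infty)=0$, so $g>0$. Multiplication by $\sqrt\sigma$ turns $A$ into $-\frac12\partial_y^2+V$ on $y>0$ with a Neumann condition, where

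$$V=\tfrac18z^2+\tfrac14(1+\xi)=\tfrac18y^2+\tfrac14+\tfrac b4\Phi=\tfrac18(y+b)^2+\tfrac14+\tfrac12g .\tag{29}$$

We compare with the Hermite functions $D_1=xe^{-x^2/4}$ and $D_4=(x^4-6x^2+3)e^{-x^2/4}$. They satisfy $-\frac12D_k''+\frac18x^2D_k=\frac{2k+1}4D_k$.

**1. The bounds $\frac54<b<\sqrt2$.** Let $\chi>0$ be the ground state, whose eigenvalue is $1$. Green's identity gives

$$\chi(0)D_1'(b)=\int_0^\infty g\,\chi\,D_1(y+b)\,dy>0 .$$

So $\kappa:=1-b^2/2>0$.

Put $Y=\int_0^1y^2dm$, so that $\int_0^\infty g\,dy=bY/4$. The Rayleigh principle with trial function $D_1(y+b)$ gives $D_1(b)D_1'(b)\le\int gD_1^2\le\frac2e\int g$. That is,

$$2\kappa e^\kappa\le Y .\tag{30}$$

From $\int_0^1yz\,dm=1$ we get $Y+b\int_0^1ym\,dm=1$. Thus $Y<1$, and (30) gives $\kappa<0.352$ and $b>1.138$.

To improve this, let $\alpha=2\int_0^1ym\,dm$. By (2), $y/\operatorname{artanh}m$ is decreasing. So $m(y-\alpha\operatorname{artanh}m)$ changes sign once, from $+$ to $-$, and it has integral zero. Multiplying by the increasing function $(y+\alpha\operatorname{artanh}m)/m$ and integrating gives $Y\le\alpha^2\pi^2/12$.

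Hence $Y+0.627\sqrt Y\le1$, so $Y<0.54$. Now (30) gives $\kappa<7/32$, which is $b>\frac54$.

**2. The bounds $2.275<\Lambda<\frac52$.** Since $m\ge\tanh y$,

$$\Phi\le\tfrac b2+\log2\cosh y\le\tfrac b2+\tfrac14y^2+1.03 .$$

(The maximum of $\log2\cosh y-y^2/4$ is $1.0196\ldots$, attained where $\tanh y=y/2$.) With $b<\sqrt2$, (29) gives $V\le0.865+\frac12(0.6533\,y)^2$. Comparison with the harmonic oscillator yields

$$\Lambda\le0.865+\tfrac52\cdot0.6533<\tfrac52 .$$

For the lower bound, $D_4'$ vanishes at $x_1=(7-\sqrt{22})^{1/2}$, and $D_4$ has exactly one zero beyond $x_1$. So the potential $\frac18(\omega y+\sqrt\omega\,x_1)^2$ has second Neumann eigenvalue $\frac94\omega$. Take $\omega=0.95$. Then $\sqrt\omega\,x_1<1.482$ and

$$(y+1.25)^2-(0.95y+1.482)^2>-0.9 .$$

As $g>0$, it follows that $\Lambda>\frac94\cdot0.95+\frac14-\frac{0.9}8=2.275$.

**3. The bound $0\le\theta:=\rho'/\rho\le\frac12$.** Positivity was shown in Section V B. From $(A-1)z=\frac32\xi z$, the function $\sigma(\rho z'-z\rho')$ decreases to zero. So $\rho/z$ is decreasing, and $\theta\le z'/z\to0$.

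Next, $\theta'=z\theta+\xi-1-\theta^2$. If $\theta$ exceeded $\frac12$, it would return to $\frac12$ at a point where $\theta'\le0$, that is, where $z\le\frac52-2\xi$.

By (20), $\xi+\log\xi+z^2/2$ is constant. Its value exceeds $\frac54+\log\frac54$, because $\xi(0)\ge b>\frac54$. At the point just found, however, $\xi\le\frac54$ and this quantity is at most $\xi+\log\xi+\frac12(\frac52-2\xi)^2$. The last expression has derivative $(2\xi-1)^2/\xi\ge0$, so it is at most $\frac54+\log\frac54$. This is a contradiction.

**4. The bound $\Xi:=\nu((\xi-1)^2)\le\frac14$.** By (20),

$$(A-1)\xi=\xi^2-\xi z^2,\qquad (A-1)z^2=\tfrac12z^2+\tfrac52\xi z^2-(1+\xi)^2 .$$

So (21) gives $\nu(\xi z^2)=1+\Xi$ and $\nu(z^2)=3-3\Xi$. Inserting $z^2=\text{const}-2\xi-2\log\xi$ into $\nu((\xi-1)z^2)$ gives

$$3\Xi+\nu\big((\xi-1)\log\xi\big)=1 .$$

Now $(\xi-1)\log\xi\ge(\xi-1)^2-\frac12(\xi-1)^3$, so it suffices to show that $\nu((\xi-1)^3)\le0$.

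Under $\nu$, the variable $\xi(0)-\xi$ has a decreasing density, proportional to $\rho/z$. By Khinchine's representation it is the product of a uniform variable on $[0,1]$ and an independent positive variable, with moments $\mu_k$. Its third central moment is $\frac14(\mu_3-2\mu_1\mu_2+\mu_1^3)$. This is nonnegative because $\mu_1\mu_3\ge\mu_2^2$.

**5. The bound $\hat P(2)<1$.** Normalize $\rho$ so that $\nu=\rho\,dm$, and let $\langle\cdot,\cdot\rangle$ be the product in $L^2(dm)$. Integration by parts gives

$$\langle\sqrt\rho\,\varphi,\,A\sqrt\rho\,\varphi\rangle=\nu(\varphi A\varphi)+\tfrac18\nu(\theta^2\varphi^2).$$

Suppose $\nu(\varphi)=0$ and $\nu(\varphi^2)=1$. Then $\sqrt\rho$ and $\sqrt\rho\,\varphi$ are orthonormal, so their Rayleigh quotients add up to at least $1+\Lambda$. Using $\nu(A1)=1$ and Steps 2 and 3,

$$\nu(\varphi A\varphi)\ge\Lambda-\tfrac1{16}>2.21 .$$

We apply this to $R_2$ and $R_{-3/2}$, which are centered and grow at most polynomially. It gives $\nu(R_2^2)^{1/2}\le\sqrt\Xi/0.21$ and $\nu(R_{-3/2}^2)^{1/2}\le\sqrt\Xi/3.71$. By Step 4,

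$$3\,\nu(R_2R_{-3/2})\le\frac{0.75}{0.21\cdot3.71}<1 .$$

By (25), $\hat P(2)<1$. Therefore $2<\lambda_*<\Lambda<\frac52$, which is $5<p<6$. ∎

## VII. CONCLUSION

We have shown that the temperature response of the zero-field Parisi solution obeys a maximum principle. In logarithmic time it is described by a killed random walk with kernel $P$. Temperature acts at the scale $1-t\sim T^2$, and its influence decays across the self-similar range at the rate fixed by (25). This explains why PaT scaling is so accurate at fixed $a$. Positivity of the kernel also rules out a cancellation of the leading correction, so the free energy contains a non-integer power between $T^5$ and $T^6$.

We have not determined the factor $T^{o(1)}$ in Theorem 2 (i), and parts (ii) and (iii) are upper bounds only. An extension to nonzero field would have to treat the second plateau of the order function, at small $a$.
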